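\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Few Volatility Observations in the BGGL Model]{Estimating the Location of the Bivariate Gamma Generalized Laplace Law from Few Volatility Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bivariate gamma generalized Laplace model, each return is observed together with its gamma mixing variable, or volatility. If the gamma shape $\alpha$ is at most one, the maximum likelihood estimator of location converges faster than $\sqrt n$. We ask how many of the $n$ volatilities are needed for this, when all returns are seen first and volatilities are then queried adaptively. For $1/2<\alpha<1$, we find the minimax rate, up to constants, for every number of queries and every number of rounds. The full-data estimator can be recovered if and only if the number of queries is of larger order than $n^{1-1/(2\alpha)}$. For $\alpha<1/2$, any number tending to infinity suffices, and for $\alpha=1/2$ the threshold has order $\ln n\,\ln\ln n$. For $\alpha=1$, we find the exact optimal asymptotic variance: with $k\gg\sqrt n$ queries, the full-data factor $\ln n$ is replaced by $\ln(k^2/n)$.
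\end{abstract}

\maketitle

\section{Introduction}

The variance-gamma distribution, a standard model for asset returns \cite{MS,FGS}, is the law of
\begin{equation}\label{eq:model}
Y=\delta+\mu X+\sigma\sqrt X\,Z,
\end{equation}
where $X$ is gamma with shape $\alpha$ and rate $\beta$, and $Z$ is an independent standard normal variable. We call $Y$ the {\it return} and $X$ the {\it volatility}. Traditionally, only $Y$ is observed. Kozubowski, Sarantsev and Spiker \cite{KSS} proposed to observe the pair $(X,Y)$, and named its distribution the {\it bivariate gamma generalized Laplace} (BGGL) law. They showed that the error of the maximum likelihood estimator (MLE) $\hat\delta_n$ has order $n^{-1/(2\alpha)}$ for $\alpha<1$, and $(n\ln n)^{-1/2}$ for $\alpha=1$. Sarantsev \cite{S} extended this to other mixing laws. For $1/2\le\alpha\le1$, no estimator based on the returns alone is this accurate.

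A return is cheap to record, while measuring a volatility takes additional data. It is therefore natural to ask: {\it how many volatilities are needed for the fast rate, and which ones?} We allow the statistician to see all $n$ returns, and then to query at most $k$ volatilities in at most $m$ rounds.

For $\alpha<1$, the MLE is essentially determined by a few periods of very low volatility. Their returns are close to $\delta$. But $\delta$ is unknown, and for $\alpha\ge1/2$ most returns close to $\delta$ are there only because $Z$ is small. Thus the calm periods must be searched for. Our main results are the following.

\begin{itemize}
\item For $1/2<\alpha<1$, Theorem~\ref{thm:main} gives the minimax rate as a function of $n$, $k$ and $m$, with constants independent of all three. The full-data rate takes order $n^{1-1/(2\alpha)}$ queries. With this budget, $\ln\ln n/\ln(2\alpha)+O(1)$ rounds are necessary and sufficient.
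\item For $\alpha=1/2$, the full-data rate takes order $\ln n\,\ln\ln n$ queries (Theorem~\ref{thm:half}). For $\alpha=1$, the first $O(\sqrt n)$ queries do not improve the rate. Beyond that, the optimal asymptotic variance is $\sigma^2/(\beta n\ln(k^2/n))$ (Theorem~\ref{thm:one}).
\item For $\alpha<1$, Theorem~\ref{thm:recover} determines when the full-data MLE itself can be computed, up to a negligible error, from the queried volatilities. In particular, the limit law found in \cite{KSS} can be reached with $o(\sqrt n)$ of them.
\end{itemize}

Earlier work covers the two ends of this problem. The case $k=n$ is treated in \cite{KSS,S}. The case $k=0$ belongs to the classical theory of densities with singularities \cite{PR}, \cite[Chapter VI]{IH}; see also \cite{PW}, and \cite{CV,HSS} for arbitrary hidden variances. We claim no novelty for the rates at these two ends. We know of no results between them.

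Choosing which covariates to measure after seeing the outcomes is called two-phase or multiwave sampling \cite{TZL,KB}. That literature deals with regular models, where the design affects the asymptotic variance. Accelerating a rate by zooming in is a known device in change-point problems \cite{BZ,LBM,MBM}, where the experimenter can sample at any chosen point. We borrow this idea, but can only uncover observations that are already in the sample. Geometric sums in the exponent, and $\ln\ln n$ rounds, also occur for batched bandits \cite{PRCS,GHRZ}. Our lower bounds use the Hellinger distance between the joint law of parameter and data and its shift, as do Weiss and Weinstein \cite{WW}. We control this distance from round to round by an embedding inequality of Besov type for the posterior density.

Section~\ref{sec:basic} defines the designs and measures the information in a return and in a query. Section~\ref{sec:rates} states the optimal rates, and Section~\ref{sec:mle} treats recovery of the MLE. Section~\ref{sec:interp} contains examples and comments. The proofs are in the Appendix.

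\section{Designs with Queried Volatility: Basic Properties}\label{sec:basic}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. Throughout, we write
$$
a=2\alpha,\qquad \tilde\mu=\mu/\beta,\qquad \tilde\sigma=\sigma/\sqrt\beta .
$$
We assume that $\delta\in[-1,1]$. The nuisance parameter $\lambda=(\alpha,\beta,\tilde\mu,\tilde\sigma)$ lies in a product $\Lambda$ of compact intervals of admissible values, which may be single points. The interval for $\alpha$ is contained in one of the sets
$$
(0,\tfrac12),\quad\{\tfrac12\},\quad(\tfrac12,\tfrac34),\quad\{\tfrac34\},\quad(\tfrac34,1),\quad\{1\},\quad(1,\infty).
$$
Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Lambda$. Constants $c_\eta,C_\eta$ may also depend on a level $\eta$. All of them may change from line to line.

\subsection{Designs and optimal rates}

\begin{defn}
Let $0\le k\le n$ and $0\le m\le\infty$. A {\it $(k,m)$-design} first observes $Y_1,\ldots,Y_n$ and an independent randomization variable. In round $j=1,\ldots,m$, it uses everything seen so far to choose a set $B_j$ of new indices, and observes $X_i$ for $i\in B_j$. We require $\sum_j|B_j|\le k$. The design then outputs an estimate $\tilde\delta$.
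\end{defn}

The sizes of the sets $B_j$ may depend on the data. For lower bounds, we use the prior density $p(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

\begin{defn}
Let $r=r(n,k,m,\alpha)>0$. Each condition below must hold for every $\eta\in(0,1)$, all $n\ge C_\eta$, and all $k,m$ under consideration. The rate $r$ is {\it attainable} if some $(k,m)$-design, which may depend on $\Lambda$ and $\eta$ but not on $(\delta,\lambda)$, satisfies
$$
\PP_{\delta,\lambda}\bigl(|\tilde\delta-\delta|>C_\eta r\bigr)\le\eta\quad\text{for all }(\delta,\lambda)\in[-1,1]\times\Lambda.
$$
It is a {\it lower bound} if for every $\lambda\in\Lambda$, every $(k,m)$-design, even one that knows $\lambda$, satisfies
\begin{equation}\label{eq:lower-def}
\int_{-1}^1\PP_{\delta,\lambda}\bigl(|\tilde\delta-\delta|>c_\eta r\bigr)\,p(\delta)\,\mathrm d\delta\ge1-\eta .
\end{equation}
It is {\it optimal} if both conditions hold.
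\end{defn}

An optimal rate is, in particular, the minimax rate in probability.

\subsection{The marginal and conditional densities}
Put $\nu=\beta+\mu^2/(2\sigma^2)$ and
$$
J_u(y)=\int_0^\infty x^{u-1}\exp\Bigl(-\nu x-\frac{y^2}{2\sigma^2x}\Bigr)\mathrm dx,\qquad J=J_{\alpha-1/2}.
$$
By \cite[Section 2.1]{KSS}, the density of $Y-\delta$ and the density of $X$ given $Y-\delta=y$ are
\begin{equation}\label{eq:densities}
f(y)=\frac{\beta^\alpha e^{\mu y/\sigma^2}}{\sqrt{2\pi}\,\sigma\Gamma(\alpha)}J(y),\qquad
q_y(x)=\frac{x^{\alpha-3/2}}{J(y)}\exp\Bigl(-\nu x-\frac{y^2}{2\sigma^2x}\Bigr).
\end{equation}
We have $J_u'(y)=-\sigma^{-2}yJ_{u-1}(y)$. Also, $J_u(y)$ is a constant multiple of $|y|^uK_u(\sqrt{2\nu}\,|y|/\sigma)$, where $K_u$ is the modified Bessel function. Write $\ell(y)=\ln(e+1/|y|)$. The standard asymptotics of $K_u$ \cite[Chapter 10]{NIST} give, for $0<|y|\le3$,
\begin{equation}\label{eq:J}
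J_u(y)\asymp
\begin{cases}
|y|^{2u},&u<0;\\
\ell(y),&u=0;\\
1,&u>0,
\end{cases}
\qquad J_0(y)=2\ln(1/|y|)+O(1).
\end{equation}
For $|y|\ge1$, they give $|y|J_{u-1}(y)\asymp J_u(y)$. These bounds are uniform over $\Lambda$, and over $u$ in compact subsets of each of the three ranges. Thus $f$ is bounded if $a>1$, and for $0<t\le1$,
\begin{equation}\label{eq:window}
\PP(X\le t^2)\asymp t^a,\qquad \PP(|Y-\delta|\le t)\asymp\PP(t\le Y-\delta\le2t)\asymp tJ(t).
\end{equation}

\subsection{Information in the returns}
For densities $g_1,g_2$, let $H^2(g_1,g_2)=1-\int\sqrt{g_1g_2}$ be the squared Hellinger distance. Define a function $\omega$ and a rate $\rho=\rho_n$ as follows:
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|c|c|}
\hline
&a<1&a=1&1<a<3/2&a=3/2&a>3/2\\ \hline
\omega(h)&h^a&h/\ell(h)&h^{2a-1}&h^2\ell(h)&h^2\\ \hline
\rho&n^{-1/a}&n^{-1}\ln n&n^{-1/(2a-1)}&(n\ln n)^{-1/2}&n^{-1/2}\\ \hline
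\end{array}
$$
Then $n\omega(\rho)\asymp1$. Moreover,
\begin{equation}\label{eq:ell}
\ell(y)\le\ell(h)\le\ell(y)\bigl(1+\ln(y/h)\bigr),\qquad 0<h\le y.
\end{equation}
It follows that, for $a\le2$,
\begin{equation}\label{eq:growth}
n\omega(u\rho)\lesssim u^a\quad(0<u\le1),\qquad n\omega(u\rho)\gtrsim u^a\quad(u\ge1).
\end{equation}
The next two statements are of classical type. We prove them for completeness.

\begin{lemma}\label{lem:return}
For $0<h\le2$, we have $H^2(f,f(\cdot+h))\lesssim\omega(h)$ if $a\le2$, and $H^2(f,f(\cdot+h))\gtrsim\omega(h)$ if $a<2$.
\end{lemma}

\begin{proposition}\label{prop:pilot}
The rate $\rho$ is attainable with no queries.
\end{proposition}

We call the estimator from this proposition the {\it pilot}.

\subsection{Information in a query}
Suppose that we query a period whose return is $\delta+y$. The power of the answer to separate $\delta$ from $\delta\pm h$ is measured by
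$$
g_h(y)=\tfrac12\bigl[H^2(q_y,q_{y-h})+H^2(q_y,q_{y+h})\bigr].
$$

\begin{lemma}\label{lem:query}
Let $0<h\le1$ and $y\notin\{0,\pm h\}$. If $1<a\le2$, then
$$
g_h(y)\lesssim h^{a-1}(1+|y|/h)^{a-3}+h^2.
$$
If $a=1$, then, with $G(u)=\ln(1+1/|u|)$,
$$
g_h(y)\lesssim \frac{G(y/h-1)+G(y/h)+G(y/h+1)}{\ell(h)}+h^2 .
$$
\end{lemma}

\section{Optimal Convergence Rates}\label{sec:rates}

For $\alpha\ne1$, denote the rate of the full-data MLE by $\eps=\eps_n=n^{-1/\min(a,2)}$. We begin with the range in which queries do not affect the rate.

\begin{theorem}\label{thm:none}
If $\alpha<1/2$ or $\alpha>1$, then $\eps$ is the optimal rate for all $k$ and $m$.
\end{theorem}

For $1/2<\alpha<1$, the ratio $\rho/\eps$ grows polynomially in $n$. The next theorem describes the whole transition from $\rho$ to $\eps$. Put
$$
\gamma_m=\sum_{j=1}^ma^{-j}=\frac{1-a^{-m}}{a-1},\qquad 0\le m\le\infty .
$$

\begin{theorem}\label{thm:main}
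Let $1/2<\alpha<1$. For all $0\le k\le n$ and $0\le m\le\infty$, the optimal rate is
\begin{equation}\label{eq:rate}
r=\max\Bigl\{\eps,\ \rho\,\bigl(1+k\rho^{a-1}\bigr)^{-\gamma_m}\Bigr\}.
\end{equation}
\end{theorem}

For $m\ge1$, the solution of $\rho(k\rho^{a-1})^{-\gamma_m}=\eps$ is
\begin{equation}\label{eq:kstar}
k^*(n,m)=n^{1-1/a}\,(\rho/\eps)^{(a-1)/(a^m-1)} .
\end{equation}
Since $\ln(\rho/\eps)\asymp\ln n$ and $\gamma_m\asymp1$, we obtain the following.

\begin{corollary}
Let $1/2<\alpha<1$ and $m\ge1$. The full-data rate is attainable if and only if $k$ is at least of order $k^*(n,m)$. This order is $n\rho$ for one round, and $n^{1-1/(2\alpha)}$ for unrestricted rounds. If $k$ is of order $n^{1-1/(2\alpha)}$, then the full-data rate is attainable if and only if
$$
m\ge\frac{\ln\ln n}{\ln(2\alpha)}-O(1).
$$
\end{corollary}

\begin{Remark}
The optimal design is simple. Suppose $\delta$ is known to accuracy $w$. Among the first $N$ periods, about $Nw$ have a return within $O(w)$ of the current estimate, and the calmest period is likely to be one of them. So $k$ queries find the calmest of about $k/w$ periods. Its return estimates $\delta$ to accuracy $(w/k)^{1/a}$. Iterating this map from $w=\rho$ leads to \eqref{eq:rate}.
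\end{Remark}

\begin{Remark}\label{rem:fixed}
It is essential to look at the returns first. If $1/2\le\alpha<1$ and the $k$ indices are fixed in advance, then $\min(\rho,k^{-1/a})$ is a lower bound. The full-data rate then requires a positive fraction of all volatilities.
\end{Remark}

The two endpoints behave differently. At $\alpha=1/2$, each halving of the error costs order $\ln n$ queries.

\begin{theorem}\label{thm:half}
Let $\alpha=1/2$ and $m=\infty$, and put $r_b=n^{-1}\max\{1,\ e^{-bk/\ln n}\ln n\}$. There are constants $c,C$ such that, for all $k$, the rate $r_c$ is attainable and $r_C$ is a lower bound.
\end{theorem}

At $\alpha=1$, where $Y$ is asymmetric Laplace, we can find the exact constant.

\begin{theorem}\label{thm:one}
Let $\alpha=1$. For all $k$ and all $m\ge1$, the optimal rate is $[n\ln(e+k^2/n)]^{-1/2}$. If $k=k_n\le n$ and $k_n/\sqrt n\to\infty$, then there are $(k_n,1)$-designs such that, for all $(\delta,\lambda)$,
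\begin{equation}\label{eq:clt}
\sqrt{n\ln(k_n^2/n)}\,(\tilde\delta_n-\delta)\stackrel{d}{\to}\mathcal N(0,\sigma^2/\beta).
\end{equation}
Conversely, fix $\lambda$ and take any $(k_n,\infty)$-designs. If the left-hand side of \eqref{eq:clt} converges in law to the same $W$ for every $\delta\in[-1,1]$, then $\mathrm{Var}(W)\ge\sigma^2/\beta$.
\end{theorem}

For $k=n$, formula \eqref{eq:clt} is the limit for $\hat\delta_n$ in \cite[Theorem 4.3]{KSS}. A budget $k=n^\gamma$ with $1/2<\gamma\le1$ has asymptotic efficiency exactly $2\gamma-1$ relative to the full data.

\section{Recovering the Maximum Likelihood Estimator}\label{sec:mle}

For a set $B$ of at least two indices, let $S_B=\sum_{i\in B}X_i^{-1}$. Let $\hat\delta(B)$ be the intercept in the regression of $Y_i$ on $X_i$, $i\in B$, with weights $X_i^{-1}$. The full-data MLE is $\hat\delta_n=\hat\delta(\{1,\ldots,n\})$. If $B$ is determined by $\mathbf X=(X_1,\ldots,X_n)$, then by \cite[Theorem 3.2]{KSS},
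\begin{equation}\label{eq:wls}
\hat\delta(B)\mid\mathbf X\ \sim\ \mathcal N\Bigl(\delta,\ \sigma^2\Bigl[S_B-|B|^2\Big/\sum_{i\in B}X_i\Bigr]^{-1}\Bigr).
\end{equation}
In this section, the interval for $\alpha$ is a single point of $(0,1)$. We say that a sequence of designs {\it recovers the MLE} if, for every $(\delta,\lambda)$,
$$
n^{1/(2\alpha)}(\tilde\delta_n-\hat\delta_n)\to0\quad\text{in probability}.
$$

\begin{theorem}\label{thm:recover}
Consider designs with $k_n$ queries and unrestricted rounds.
\begin{enumerate}
\item[(a)] For $\alpha<1/2$, the MLE can be recovered if and only if $k_n\to\infty$. One round then suffices.
\item[(b)] For $\alpha=1/2$, there are constants $c,C$ such that the MLE can be recovered if $k_n\ge C\ln n\,\ln\ln n$, and cannot be recovered if $k_n\le c\ln n\,\ln\ln n$.
\item[(c)] For $1/2<\alpha<1$, the MLE can be recovered if and only if $k_n/n^{1-1/(2\alpha)}\to\infty$.
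\end{enumerate}
In case {\rm(c)}, if only $m_n\ge1$ rounds are allowed, recovery is possible when $k_n/k^*(n,m_n)\to\infty$ and impossible when $k_n/k^*(n,m_n)\to0$.
\end{theorem}

Together with \cite[Theorem 4.2]{KSS}, this gives the limit law.

\begin{corollary}
Under the sufficient conditions of Theorem~\ref{thm:recover}, there are designs with
$$
n^{1/(2\alpha)}(\tilde\delta_n-\delta)\stackrel{d}{\to}\sigma\beta^{-1/2}\,\Gamma(\alpha+1)^{1/(2\alpha)}\,\xi_\alpha^{-1/2}Z,
$$
where $\xi_\alpha$ is independent of $Z\sim\mathcal N(0,1)$ and $\E e^{-u\xi_\alpha}=\exp[-\Gamma(1-\alpha)u^\alpha]$.
\end{corollary}

\section{Examples and Interpretation}\label{sec:interp}

Table~\ref{tab} evaluates \eqref{eq:kstar} for three shapes. For example, at $\alpha=3/4$, order $n^{1/3}$ well-chosen volatilities reduce the error from $(n\ln n)^{-1/2}$ to $n^{-2/3}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
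\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\alpha$&Returns only&Full data&$k^*(n,1)$&$k^*(n,2)$&$k^*(n,\infty)$\\ \hline
$5/8$&$n^{-2/3}$&$n^{-4/5}$&$n^{1/3}$&$n^{7/27}$&$n^{1/5}$\\ \hline
$3/4$&$(n\ln n)^{-1/2}$&$n^{-2/3}$&$(n/\ln n)^{1/2}$&$n^{2/5}(\ln n)^{-1/5}$&$n^{1/3}$\\ \hline
$5/6$&$n^{-1/2}$&$n^{-3/5}$&$n^{1/2}$&$n^{7/16}$&$n^{2/5}$\\ \hline
\end{tabular}
\vspace{0.3cm}
\caption{Rates, and numbers of queries needed for the full-data rate.}\label{tab}
\end{table}

The shapes fitted to weekly index data in \cite{KSS} lie between $1.1$ and $1.9$, where queries do not change the rate. However, for the L\'evy process of \cite[Section 2.3]{KSS}, the shape of an increment is proportional to the time step. In that model, shorter steps lead through all the other regimes.

Two questions remain open at $\alpha=1/2$: the constant in front of $\ln n\,\ln\ln n$, and the effect of limiting the number of rounds.

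\section{Appendix}

Throughout, $n$ is large. In the constructions, $L$ is a large constant and $\vartheta$ a small one, both chosen in terms of $\eta$ and $\Lambda$. A design that is about to exceed its budget is stopped, and this counts as a failure.

\subsection{Proof of Lemma~\ref{lem:return}}
Let $\phi=\sqrt f$. By \eqref{eq:densities},
$$
\frac{2\phi'(y)}{\phi(y)}=\frac{\mu}{\sigma^2}-\frac{yJ_{\alpha-3/2}(y)}{\sigma^2J(y)}.
$$
The last term is bounded for $|y|\ge1$. For $0<|y|\le3$, its modulus is of order $|y|^{a-2}/J(y)$. This is bounded below, and for $a<2$ it tends to infinity as $y\to0$. Hence $\phi'^2\lesssim f$ for $|y|\ge1$, and
\begin{equation}\label{eq:phiprime}
\phi'(y)^2\lesssim|y|^{2a-4}/J(y),\qquad 0<|y|\le3.
\end{equation}
If $a<2$, there is also $y_0\in(0,1)$, depending only on $\Lambda$, such that on $(0,y_0]$ we have $\phi'<0$ and the reverse of \eqref{eq:phiprime} holds.

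For the upper bound, we may assume $h\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:J},
$$
\int_{|y|>2h}(\phi(y+h)-\phi(y))^2\,\mathrm dy\le h^2\int_{|y|>h}\phi'(y)^2\,\mathrm dy\lesssim\omega(h).
$$
Now consider the integral over $|y|\le2h$. For $a<1$, it is at most $2\PP(|Y-\delta|\le3h)\lesssim h^a$. For $a>1$, the function $\phi$ is continuous, and \eqref{eq:phiprime} gives $|\phi(y+h)-\phi(y)|\lesssim h^{a-1}$. So the integral is $\lesssim h^{2a-1}\lesssim\omega(h)$. For $a=1$, \eqref{eq:J} gives
$$
(\phi(y+h)-\phi(y))^2\le\frac{(f(y+h)-f(y))^2}{f(y)}\lesssim\frac{1+\ln^2|1+h/y|}{\ell(h)},
$$
and the integral is $\lesssim h/\ell(h)$.

For the lower bound, let $a<2$ and $h\le y_0/4$. By the mean value theorem,
$$
\int_h^{y_0/2}(\phi(y+h)-\phi(y))^2\,\mathrm dy\gtrsim h^2\int_h^{y_0/2}\frac{y^{2a-4}}{J(y)}\,\mathrm dy\asymp\omega(h).
$$
For $y_0/4\le h\le2$, the Hellinger distance is positive and continuous in $(h,\lambda)$, hence bounded below. \qed

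\subsection{Proof of Lemma~\ref{lem:query}}
The Fisher information of the family $q_y$ at $y\ne0$ is
\begin{equation}\label{eq:I}
I(y)=\mathrm{Var}_{q_y}\Bigl(\frac{y}{\sigma^2X}\Bigr)\le\frac{y^2J_{\alpha-5/2}(y)}{\sigma^4J(y)}.
\end{equation}
Thus $I(y)\lesssim|y|^{a-3}/J(y)$ for $|y|\le3$, and $I(y)\lesssim1$ for $|y|\ge1$. Since $\|\partial_y\sqrt{q_y}\|_2^2=I(y)/4$, we have
\begin{equation}\label{eq:gI}
g_h(y)\le\frac{h^2}8\sup_{|z-y|\le h}I(z),\qquad |y|\ge2h.
\end{equation}
This proves both bounds for $|y|\ge2h$. For $a=1$, we use here that \eqref{eq:ell} gives
$$
\frac{h^2}{y^2\ell(y)}\le\frac{h}{|y|\ell(h)}\lesssim\frac{G(y/h)}{\ell(h)}.
$$

Now let $|y|<2h$, so that $y$ and $y\pm h$ lie in $[-3h,3h]$. If $0<|z|\le|z'|\le3h$, then $J(z')q_{z'}\le J(z)q_z$ pointwise. Therefore $\int\sqrt{q_zq_{z'}}\ge J(z')/J(z)$, and
$$
H^2(q_z,q_{z'})\le\frac{J(z)-J(z')}{J(z)}.
$$
For $a>1$, this is $\lesssim h^{a-1}$, because $|J'(z)|\lesssim|z|^{a-2}$ and $J(z)\asymp1$. For $a=1$, it is $\lesssim(1+|\ln|z/h||+|\ln|z'/h||)/\ell(h)$ by \eqref{eq:J}. It remains to note that $1+|\ln|u||\lesssim G(u)$ for $|u|\le3$. \qed

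\subsection{Unknown nuisance parameters}
The density $f$ depends only on $\tau=(\alpha,\tilde\mu,\tilde\sigma)$.

\begin{lemma}\label{lem:nuisance}
To prove attainability in Proposition~\ref{prop:pilot} and Theorems~\ref{thm:main} and~\ref{thm:half}, it suffices to construct designs that depend on $\tau$, with constants uniform over $\Lambda$.
\end{lemma}

\begin{proof}
The moment generating function of $Y-\delta$ is $[(1-ut)(1-vt)]^{-\alpha}$, where $u+v=\tilde\mu$ and $uv=-\tilde\sigma^2/2$. For $j\ge2$, the $j$th cumulant of $Y$ is $(j-1)!\,s_j$ with $s_j=\alpha(u^j+v^j)$. We have
$$
s_4=\tilde\mu s_3+\tfrac12\tilde\sigma^2s_2,\qquad s_5=\tilde\mu s_4+\tfrac12\tilde\sigma^2s_3,\qquad s_2=\alpha(\tilde\mu^2+\tilde\sigma^2),
$$
and $s_3^2-s_2s_4=-\alpha^2u^2v^2(u-v)^2\ne0$. So $\tau$ is a smooth function of the central moments of order at most five. Let $\hat\tau$ be the plug-in estimate from the last $\lfloor n/2\rfloor$ returns, projected onto the range allowed by $\Lambda$. Then $|\hat\tau-\tau|\le C_\eta/\sqrt n$ with probability at least $1-\eta/3$.

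Run the design for $\hat\tau$ and level $\eta/3$ on the first $n'=\lfloor\vartheta n\rfloor$ pairs, with budget $\min(k,n')$. These pairs are independent of $\hat\tau$. For fixed $\delta$, the BGGL family is a regular exponential family, so its Fisher information for $\lambda$ is bounded on $\Lambda$. Hence, given $\hat\tau$, the true law of the $n'$ pairs is within total variation $C\sqrt{n'}\,|\hat\tau-\tau|$ of their law under $(\delta,\beta,\hat\tau)$. On the event above, this is at most $\eta/3$ for small $\vartheta$.

Replacing $(n,k)$ by $(n',\min(k,n'))$ increases each of the rates by at most a factor $C_\eta$. So does replacing $\alpha$ by $\hat\alpha$, because $\ln r$ is Lipschitz in $\alpha$ with constant $C\ln n$, uniformly in $k$ and $m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pilot}}
We may assume that $\tau$ is known. For $a\ge2$, take $\overline Y-\alpha\tilde\mu$. For $a<2$, we discretize in the manner of Le Cam \cite{LC}, and maximize $\prod_if(Y_i-z)$ over the grid $\vartheta\rho\,\mathbb Z\cap[-1,1]$.

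Let $z_0$ be a grid point within $\vartheta\rho$ of $\delta$. By Lemma~\ref{lem:return} and \eqref{eq:growth}, the laws of the returns under $\delta$ and $z_0$ differ by at most $C\vartheta^{a/2}\le\eta/2$ in total variation. Under $z_0$, the likelihood at $z$ is at least that at $z_0$ with probability at most $[1-H^2(f,f(\cdot+z-z_0))]^n$. So, under $z_0$, the maximizer is farther than $L\rho$ from $z_0$ with probability at most
$$
2\sum_{l>L/\vartheta}\exp\bigl(-c(\vartheta l)^a\bigr).
$$
This is at most $\eta/2$ for large $L$. \qed

\subsection{Two technical lemmas on the posterior}
Fix $\lambda$ and a design, and draw $\delta$ from $p$. Let $T_j$ denote everything observed by the end of round $j$. Thus $T_0$ consists of the returns and the randomization variable. Let $p_j$ be the density of $\delta$ given $T_j$, extended by zero to $\mathbb R$. Define
$$
D_j(h)=\E H^2(p_j,p_j(\cdot+h)),\qquad Q_j(t)=\sup_y\int_y^{y+t}p_j(z)\,\mathrm dz .
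$$
Equivalently, $D_j(h)$ is the squared Hellinger distance between the laws of $(\delta,T_j)$ and $(\delta-h,T_j)$. We drop the index for the final values. Since $\sqrt p$ is Lipschitz with compact support, Lemma~\ref{lem:return} gives
\begin{equation}\label{eq:D0}
D_0(h)\le H^2(p,p(\cdot+h))+nH^2(f,f(\cdot+h))\lesssim n\omega(h),\qquad h\le1,\ a\le2.
\end{equation}

The first lemma bounds the progress made in one round.

\begin{lemma}\label{lem:chain}
For $j\ge1$ and $h>0$,
$$
D_j(h)-D_{j-1}(h)\le\E\sum_{i\in B_j}\int p_{j-1}(z)g_h(Y_i-z)\,\mathrm dz=\E\sum_{i\in B_j}g_h(Y_i-\delta).
$$
\end{lemma}

\begin{proof}
Given $\delta=z$ and the returns, the $X_i$ are independent with densities $q_{Y_i-z}$. Each choice of indices depends only on values already seen. So, given $\delta=z$ and $T_{j-1}$, the unqueried $X_i$ are still independent with these densities. Integrating out $X_i$, $i\in B_j$, we get
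$$
1-D_j(h)=\E\int\sqrt{p_{j-1}(z)p_{j-1}(z+h)}\prod_{i\in B_j}\bigl[1-H^2(q_{Y_i-z},q_{Y_i-z-h})\bigr]\mathrm dz.
$$
Apply $\prod(1-x_i)\ge1-\sum x_i$. In the subtracted terms, bound the geometric mean by the arithmetic mean, and shift the variable in the part containing $p_{j-1}(z+h)$. This gives the inequality. The equality holds because $B_j$ and the returns are functions of $T_{j-1}$.
\end{proof}

The second lemma shows that a posterior which changes little under shifts cannot put much mass on any short interval. It is a form of the Besov embedding theorem, with critical exponent $s=1$.

\begin{lemma}\label{lem:embed}
Let $s>0$, $s\ne1$ and $w>0$. If $D_j(h)\le(h/w)^s$ for $0<h\le w$, then
$$
\E Q_j(t)\le C_s\,(t/w)^{\min(s,1)},\qquad t>0,
$$
where $C_s$ is locally bounded in $s$. If the assumption holds for the final $D$, then \eqref{eq:lower-def} holds with $r=w$.
\end{lemma}

\begin{proof}
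Let $U$ be an interval of length $t$. Let $x_1$ and $x_2$ be the $L^2$ norms of $\sqrt{p_j}$ on $U$ and on $U+t$. Then $|x_1-x_2|\le\sqrt2\,H(p_j,p_j(\cdot+t))$. By the triangle inequality in the plane,
$$
\sqrt2\,x_1\le\sqrt{x_1^2+x_2^2}+|x_1-x_2|\le\sqrt{Q_j(2t)}+\sqrt2\,H(p_j,p_j(\cdot+t)).
$$
Take the supremum over $U$ and apply Minkowski's inequality. With $F(t)=(\E Q_j(t))^{1/2}\le1$, we obtain
$$
F(t)\le2^{-1/2}F(2t)+\sqrt{D_j(t)}.
$$
We may assume $t<w$. Let $M$ be the least integer with $2^Mt\ge w$. Iterating, we get
$$
F(t)\le2^{-M/2}+(t/w)^{s/2}\sum_{l=0}^{M-1}2^{l(s-1)/2}.
$$
Summing the geometric series proves the first claim. For the second, note that $\PP(|\tilde\delta-\delta|\le t)\le\E Q(2t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:none} and Remark~\ref{rem:fixed}}\label{sub:full}
Let $a\ne2$. The squared Hellinger distance between the laws of one pair $(X,Y)$ under $\delta$ and $\delta+h$ is
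$$
\E\bigl[1-e^{-h^2/(8\sigma^2X)}\bigr]\lesssim\E\min(1,h^2/X)\lesssim h^{\min(a,2)},\qquad h\le1.
$$
Whatever a design observes is a function of the full data and the randomization variable. By the data processing inequality, $D(h)\lesssim(h/\eps)^{\min(a,2)}$ for $h\le1$. Lemma~\ref{lem:embed}, with $s=\min(a,1/2)$ and $w=c\eps$, shows that {\it $\eps$ is a lower bound for every $\alpha\ne1$}. If $\alpha<1/2$ or $\alpha>1$, then $\rho=\eps$, and the pilot attains this bound.

If $1\le a<2$ and the $k$ indices are fixed in advance, the observations are independent given $\delta$. Hence $D(h)\lesssim n\omega(h)+kh^a$. Remark~\ref{rem:fixed} follows from \eqref{eq:growth} and Lemma~\ref{lem:embed}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Here $1<a<2$.

\smallskip
{\it Lower bound.} Put $A_j=\max\{\rho^{-a},\ \sup_{h>0}h^{-a}D_j(h)\}$. Since $D_j\le1$, only $h\le\rho$ matters in this definition. By \eqref{eq:growth} and \eqref{eq:D0}, $A_0\lesssim\rho^{-a}$.

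Let $\Psi$ be an even function which is smooth and decreases to zero on $(0,\infty)$. Integration over its level sets gives
\begin{equation}\label{eq:layer}
\sup_y\int p_j(z)\Psi\Bigl(\frac{y-z}h\Bigr)\mathrm dz\le\int_0^\infty Q_j(2hu)\,|\Psi'(u)|\,\mathrm du.
\end{equation}
Take $\Psi(u)=(1+|u|)^{a-3}$. Since $a<2$, we have $\int_0^\infty u|\Psi'(u)|\,\mathrm du<\infty$. Since $a>1$, Lemma~\ref{lem:embed} gives $\E Q_j(t)\lesssim A_j^{1/a}t$. Suppose that $|B_j|\le b$ always. Then Lemmas~\ref{lem:query} and~\ref{lem:chain} give, for $h\le\rho$,
$$
D_j(h)-D_{j-1}(h)\lesssim b\bigl(h^aA_{j-1}^{1/a}+h^2\bigr).
$$
Consequently,
\begin{equation}\label{eq:recursion}
A_j\le A_{j-1}+Cb\,A_{j-1}^{1/a}.
\end{equation}

We use \eqref{eq:recursion} twice. First, the design up to any given round can be carried out in $k$ steps of at most one query each, with the same posterior at the end. For $b=1$, concavity and \eqref{eq:recursion} show that a step increases $A^{1-1/a}$ by at most $C$. Hence, for every round $j$ of the original design,
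\begin{equation}\label{eq:sequential}
A_j^{1-1/a}\lesssim\bar k,\qquad\text{where }\bar k=k+\rho^{1-a}.
\end{equation}
Second, take $b=k$ in \eqref{eq:recursion}, and bound its first term using \eqref{eq:sequential}. This gives $A_j\le C\bar kA_{j-1}^{1/a}$. Since $\gamma_m\lesssim1$, induction yields
$$
A_m^{-1/a}\ge(C\bar k)^{-\gamma_m}\bigl(A_0^{-1/a}\bigr)^{a^{-m}}\gtrsim\bar k^{-\gamma_m}\rho^{a^{-m}}=\rho\,(1+k\rho^{a-1})^{-\gamma_m}.
$$
For $m=\infty$, the same bound is \eqref{eq:sequential}. By Lemma~\ref{lem:embed} and Subsection~\ref{sub:full}, \eqref{eq:rate} is a lower bound.

\smallskip
{\it Upper bound.} Assume that $\tau$ is known. We may take $1\le m<\infty$, because the rate for $m=\infty$ is within a factor $2$ of the rate for some finite $m$.

For real $N\in[1,n]$, let $Y^*(N)$ be the return of the period with the smallest volatility among $i\le N$. By \eqref{eq:window} and $\E X<\infty$, this volatility has mean $\lesssim N^{-2/a}$. The corresponding $Z_i$ is standard normal and independent of $\mathbf X$. Thus
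\begin{equation}\label{eq:record}
\E|Y^*(N)-\delta|\lesssim N^{-1/a}.
\end{equation}
Take $K\ge1$ with $\rho K^{-\gamma_m}\ge\eps$, and put $\chi=2^{(1+a)/2}\in(2,2^a)$. For $0\le j\le m$, define
$$
v_j=\rho K^{-\gamma_j},\qquad N_j=(2^{m-j}v_j)^{-a},\qquad w_j=L\chi^{m-j}v_j.
$$
Then $N_j$ increases, $N_m\le n$, and $w_j$ decreases. Since $a\gamma_j=1+\gamma_{j-1}$,
\begin{equation}\label{eq:v}
v_{j-1}v_j^{-a}=K\rho^{1-a}.
\end{equation}

Let $d_0$ be the pilot, with $\PP(|d_0-\delta|>L\rho)\le\eta/3$. In round $j$, consider all $i\le N_j$ with $|Y_i-d_{j-1}|\le2w_{j-1}$, and query those not yet queried. Let $d_j$ be the return with the smallest volatility among all these indices. If there are none, put $d_j=d_{j-1}$. The output is $d_m$.

By \eqref{eq:record} and Markov's inequality, for large $L$,
$$
\sum_{j:\,N_j\ge1}\PP\bigl(|Y^*(N_j)-\delta|>w_j\bigr)\le\frac CL\sum_{j\le m}(2/\chi)^{m-j}\le\eta/3.
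$$
Suppose that none of these events occurs and that $|d_0-\delta|\le L\rho\le w_0$. We show by induction that $|d_j-\delta|\le w_j$. If $N_j<1$, then $d_j=d_0$ and $w_j>L$, so the claim holds. If $N_j\ge1$, then $Y^*(N_j)$ lies within $w_j+w_{j-1}\le2w_{j-1}$ of $d_{j-1}$. Therefore $d_j=Y^*(N_j)$, and the claim holds again. In particular, $|d_m-\delta|\le L\rho K^{-\gamma_m}$.

On the same event, the number of queries is at most $\sum_{j=1}^m\#\{i\le N_j:|Y_i-\delta|\le3w_{j-1}\}$. Since $f$ is bounded, \eqref{eq:v} shows that the mean of this sum is at most
$$
C\sum_{j=1}^mN_jw_{j-1}=CL\chi K\rho^{1-a}\sum_{j=1}^m(\chi/2^a)^{m-j}\lesssim LK\rho^{1-a}.
$$
So the sum is at most $C_\eta K\rho^{1-a}$ with probability at least $1-\eta/3$. Choose the largest $K\ge1$ with $C_\eta K\rho^{1-a}\le k$ and $\rho K^{-\gamma_m}\ge\eps$. The resulting design attains \eqref{eq:rate}. If there is no such $K$, then $k\rho^{a-1}<C_\eta$, and the pilot attains \eqref{eq:rate}. \qed

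\subsection{Proof of Theorem~\ref{thm:half}}
Here $a=1$, $\eps=1/n$ and $\rho=n^{-1}\ln n$.

\smallskip
{\it Lower bound.} Carry out the design in $k$ steps of at most one query each. Put $A_j=\max\{\rho^{-1/2},\ \sup_hh^{-1/2}D_j(h)\}$. Again, $A_0\lesssim\rho^{-1/2}$ and only $h\le\rho$ matters. For such $h$, we have $\ell(h)\gtrsim\ln n$.

Lemma~\ref{lem:embed} with $s=1/2$ gives $\E Q_j(t)\lesssim A_j\sqrt t$. Apply \eqref{eq:layer} with $\Psi=G$, for which $\int_0^\infty\sqrt u\,|G'(u)|\,\mathrm du<\infty$. By Lemmas~\ref{lem:query} and~\ref{lem:chain},
$$
D_j(h)-D_{j-1}(h)\lesssim \frac{A_{j-1}\sqrt h}{\ln n}+h^2\lesssim\frac{A_{j-1}\sqrt h}{\ln n}.
$$
Hence $A_j\le(1+C/\ln n)A_{j-1}$, and $A_k^{-2}\gtrsim\rho\,e^{-Ck/\ln n}$. We conclude by Lemma~\ref{lem:embed} and Subsection~\ref{sub:full}.

\smallskip
{\it Upper bound.} There will be up to order $\ln\ln n$ stages of equal cost, and a union bound over them would lose an unbounded factor. We therefore use a search that corrects its own errors. Assume that $\tau$ is known.

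Let $N_j=2^j/\rho$, and take $M\ge1$ with $N_M\le\vartheta n$. Choose disjoint blocks of the sample, of sizes $n_j=\lfloor n/(M-j+2)^2\rfloor$, $j=1,\ldots,M$. Within block $j$, number the periods $i=1,\ldots,n_j$, and call $i$ {\it calm} if $X_i\le N_j^{-2}$. This has probability $\asymp1/N_j$. For small $\vartheta$, the probability that some block has no calm period is at most
$$
\sum_{j=1}^Me^{-cn_j/N_j}\le\sum_{l\ge0}\exp\Bigl(-\frac{c\,2^l}{\vartheta(l+2)^2}\Bigr)\le\eta/4.
$$
Let $d_0$ be the pilot, with $\PP(|d_0-\delta|>L\rho)\le\eta/4$. We work outside these two exceptional events.

At stage $j$, query block $j$ in increasing order of the score $i/N_j+N_j|Y_i-d_{j-1}|$, until a calm period is found. Let $d_j$ be its return. The output is $d_M$.

Put $e_j=N_j|d_j-\delta|$, so that $e_0\le L$. In block $j$, write $u_i=i/N_j$ and $v_i=N_j|Y_i-\delta|$. Let $\zeta_j$ be the value of $u_i+v_i$ at the calm period with the smallest number $i$, and let
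$$
\Xi_j=\max_{i\text{ calm}}(v_i-u_i/4)_+,\qquad V_j=\sup_{t\ge1}\frac{\#\{i:u_i+v_i\le t\}}{t^3\ln n}.
$$
Set $\zeta_j=\Xi_j=0$ if there is no calm period. These three variables depend only on block $j$.

Their moments of any fixed order $b\ge1$ are bounded by constants. Indeed, a calm period has $v_i\le|\mu|+\sigma|Z_i|$. The number of the first calm period has a geometric tail with mean $\lesssim N_j$, which settles $\zeta_j$. Next,
$$
\E\,\Xi_j^b\lesssim\frac1{N_j}\sum_{i\ge1}\E\Bigl(|\mu|+\sigma|Z|-\frac i{4N_j}\Bigr)_+^b\le\int_0^\infty\E\bigl(|\mu|+\sigma|Z|-u/4\bigr)_+^b\,\mathrm du<\infty.
$$
Finally, $\#\{i:u_i\le t,\ v_i\le t\}$ is binomial. For $t\ge1$, its mean is $\lesssim t^2\ln n$ by \eqref{eq:window}, and hence so is its $L^b$ norm. Summing over $t=1,2,4,\ldots$ bounds $\|V_j\|_b$.

The score of period $i$ differs from $u_i+v_i$ by at most $2e_{j-1}$. So stage $j$ stops at a score of at most $\zeta_j+2e_{j-1}$. The period found has $u_i\le\zeta_j+2e_{j-1}$ and $v_i\le\Xi_j+u_i/4$. This gives the contraction
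\begin{equation}\label{eq:contraction}
e_j\le\Xi_j+\zeta_j/4+e_{j-1}/2 .
\end{equation}
Thus $e_M\le L+\sum_j2^{j-M}(\Xi_j+\zeta_j)$. The right-hand side is at most $C_\eta$ with probability at least $1-\eta/4$.

Every period queried at stage $j$ has $u_i+v_i\le\zeta_j+4e_{j-1}$. So this stage uses at most $V_j(1+\zeta_j+4e_{j-1})^3\ln n$ queries. By \eqref{eq:contraction} and the triangle inequality for the $6$-norm, $\sum_je_j^6\lesssim L^6+\sum_j(\Xi_j^6+\zeta_j^6)$. Using $2xy\le x^2+y^2$, we bound the total number of queries by
$$
C\ln n\,\Bigl[L^6+\sum_{j=1}^M\bigl(1+V_j^2+\zeta_j^6+\Xi_j^6\bigr)\Bigr].
$$
The summands are independent, with bounded means and variances. By Chebyshev's inequality, this bound is at most $(C_1M+C_\eta)\ln n$ with probability at least $1-\eta/4$. Here $C_1$ does not depend on $\eta$.

Choose the largest $M\ge1$ with $(C_1M+C_\eta)\ln n\le k$ and $2^M\le\vartheta\ln n$. With probability at least $1-\eta$, the budget is respected and the error is at most $C_\eta2^{-M}\rho$. Hence $r_c$ is attained with $c=(\ln2)/C_1$. If there is no such $M$, the pilot attains $r_c$. \qed

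\subsection{Proof of Theorem~\ref{thm:one}}
Here $a=2$ and $\rho=n^{-1/2}$. Put $K=k/\sqrt n\le\sqrt n$.

\smallskip
{\it Upper bound.} Suppose that $K\to\infty$, and set
$$
t=\frac{K}{\sqrt n\,\ln K},\qquad x=\frac{t^2}{\ln^2K},\qquad B=\{i:X_i\le x\}.
$$
Then $x\to0$, $nx\to\infty$ and $\ln(nx)\sim\ln(K^2)$. Let $d_0=\overline Y-\tilde\mu$, with $\tilde\mu$ replaced by its moment estimate from the proof of Lemma~\ref{lem:nuisance}. Then $d_0-\delta=O_P(n^{-1/2})=o_P(t)$. Query the $k$ periods whose returns are nearest to $d_0$.

By a union bound,
$$
\PP\bigl(|Y_i-\delta|>t\text{ for some }i\in B\bigr)\le n\beta x\,\PP(|\mu|+\sigma|Z|>\ln K)\lesssim K^2e^{-c\ln^2K}\to0.
$$
The number of returns within $3t$ of $\delta$ is $O_P(nt)=o_P(k)$. Hence all of $B$ is queried with probability tending to one. Apply the weighted regression to the queried periods with $X_i\le x$. With probability tending to one, the result is $\hat\delta(B)$.

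The terms of $S_B$ with $X_i\ge1/n$ have a sum with mean $(1+o(1))\beta n\ln(nx)$ and variance at most $\beta n^2$. There are $O_P(1)$ other terms, and the largest is $O_P(n)$. Also, $|B|^2/\sum_{i\in B}X_i=O_P(n)$, since $nx\to\infty$. The variance in \eqref{eq:wls} is therefore $(1+o_P(1))\sigma^2/(\beta n\ln(K^2))$. This proves \eqref{eq:clt}.

These estimates are uniform in $(\delta,\lambda)$ and hold along every sequence with $K\to\infty$. So this design attains the stated rate for $K\ge C_\eta$. For $K<C_\eta$, the pilot attains it.

\smallskip
{\it Lower bound.} Dropping the factor $e^{-\nu x}$ from the integral gives $J_{-3/2}(y)\le\sqrt{2\pi}\,\sigma^3|y|^{-3}$. By \eqref{eq:densities} and \eqref{eq:I},
$$
I(y)f(y)\le\frac{\beta e^{\mu y/\sigma^2}}{\sigma^2|y|}.
$$
The density $f$ is asymmetric Laplace, so $\ln f$ is Lipschitz. Hence \eqref{eq:gI} gives
$$
g_h(y)f(y)\le\frac{\beta h^2}{8\sigma^2}\cdot\frac{1+C|y|}{|y|-h},\qquad 2h\le|y|\le1.
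$$
Sum Lemma~\ref{lem:chain} over all rounds. By Lemma~\ref{lem:query}, each query with $|Y_i-\delta|>k/n$ contributes $\lesssim h^2n/k$, and there are at most $k$ of them. We bound the remaining sum by the sum over all periods with $|Y_i-\delta|\le k/n$, queried or not. Using \eqref{eq:D0}, and $g_h(y)\lesssim h$ for $|y|<2h$, we obtain for $h\le1$
$$
D(h)\le Cnh^2+n\int_{|y|\le k/n}g_h(y)f(y)\,\mathrm dy\le Cnh^2+\frac{\beta nh^2}{4\sigma^2}\ln^+\frac k{nh}.
$$
Put $R=\ln(e+K^2)$ and $w=(nR)^{-1/2}$. Then, for $0<uw\le1$,
\begin{equation}\label{eq:sharp}
D(uw)\le u^2\Bigl[\frac\beta{8\sigma^2}+C\,\frac{1+\ln R+\ln^+(1/u)}R\Bigr].
\end{equation}
For $u\le1$, this is $\lesssim\sqrt u$. By Lemma~\ref{lem:embed}, $w$ is a lower bound.

Finally, let $K\to\infty$, and suppose that $W_n=(\tilde\delta_n-\delta)/w\to W$ in law for each $\delta$. The same then holds under the prior. By data processing, the squared Hellinger distance between the laws of $W_n$ and $W_n+u$ is at most $D(uw)$. For a bounded function $\varphi$, the Cauchy--Schwarz inequality gives
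$$
\bigl|\E\varphi(W_n+u)-\E\varphi(W_n)\bigr|^2\le4D(uw)\bigl[\E\varphi^2(W_n+u)+\E\varphi^2(W_n)\bigr].
$$
Assume that $\varphi'$ is bounded and continuous. Let $n\to\infty$ using \eqref{eq:sharp}, divide by $u^2$, and let $u\to0$. We get $(\E\varphi'(W))^2\le\beta\sigma^{-2}\,\E\varphi^2(W)$. If $W$ has finite variance, take $\varphi(z)=b\tanh((z-\E W)/b)$ and let $b\to\infty$. This gives $\mathrm{Var}(W)\ge\sigma^2/\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:recover}}
Here $a<2$ and $\eps=n^{-1/a}$. Put $S=\sum_{i\le n}X_i^{-1}$. By \eqref{eq:window}, for each fixed $b$, the $b$th smallest volatility is of exact order $\eps^2$ in probability. Also, for $T>0$,
\begin{equation}\label{eq:tail}
\E\,\#\{i:X_i\le T\eps^2\}\lesssim T^\alpha,\qquad \E\sum_{i:\,X_i>T\eps^2}X_i^{-1}\lesssim T^{\alpha-1}\eps^{-2}.
\end{equation}
In particular, $S$ is of exact order $\eps^{-2}$ in probability. Define
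$$
\delta^\circ=S^{-1}\sum_{i=1}^n(Y_i-\mu X_i)/X_i.
$$
Consider any sum $\sum_ic_i(Y_i-\mu X_i)$ whose coefficients are functions of $\mathbf X$ with $\sum_ic_i=1$. Given $\mathbf X$, its covariance with $\delta^\circ$ is $\sigma^2/S$. So the conditional variance of its difference from $\delta^\circ$ is its own conditional variance minus $\sigma^2/S$. The MLE is such a sum. Since $n^2/\sum_iX_i=O_P(n)=o_P(S)$, formula \eqref{eq:wls} gives
\begin{equation}\label{eq:oracle}
\hat\delta_n-\delta^\circ=o_P(\eps),\qquad \delta^\circ-\delta=O_P(\eps).
\end{equation}

{\it Sufficiency.} We first spend half of the budget, and all rounds but the last, to attain a rate $w\ge\eps$ with
\begin{equation}\label{eq:cheap}
nwJ(w)=o(k).
\end{equation}
In case (a), the pilot attains $w=\eps$, and $nwJ(w)\asymp1$. In case (b), Theorem~\ref{thm:half} gives $w=\eps$ if $C$ is large, and $nwJ(w)\asymp\ln n$.

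In case (c), let $1\le m\le\infty$ and $k/k^*(n,m)\to\infty$. Put $v_j=\rho(1+k\rho^{a-1})^{-\gamma_j}$. Theorem~\ref{thm:main} gives $w=\max(\eps,v_{m-1})$. By the definition of $k^*$, we have $v_m=o(\eps)$ and $\rho^{1-a}\le n\eps=o(k)$. As in \eqref{eq:v}, $nv_{m-1}=(k+\rho^{1-a})(v_m/\eps)^a=o(k)$. So \eqref{eq:cheap} holds here too.

Fix $\eta$ and an integer $b$. Let $d$ be the preliminary estimate at level $\eta$, and let $B$ index the $b$ smallest volatilities of the whole sample. In the last round, uncover the volatilities of the $\lfloor k/2\rfloor$ returns nearest to $d$. Output the average of the $b$ returns with the smallest observed volatilities, with weights $X_i^{-1}$.

We have $\max_{i\in B}|Y_i-\delta|=O_P(\eps)$. Hence, for a constant $L$ depending also on $b$, both $d$ and all $Y_i$, $i\in B$, are within $Lw$ of $\delta$ with probability at least $1-2\eta$. By \eqref{eq:window} and \eqref{eq:cheap}, only $o_P(k)$ returns are within $3Lw$ of $\delta$. So, with probability at least $1-2\eta-o(1)$, all of $B$ is queried and the output is
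$$
\delta_B=S_B^{-1}\sum_{i\in B}Y_i/X_i.
$$
Given $\mathbf X$, the difference $\delta_B-\delta^\circ$ is normal. Its mean is $\mu b/S_B=O_P(\eps^2)$, and its variance is
$$
\sigma^2(S_B^{-1}-S^{-1})\le\sigma^2(S-S_B)\bigl(\min_iX_i\bigr)^2 .
$$
By \eqref{eq:tail}, $\eps^2(S-S_B)\to0$ in probability as $b\to\infty$, uniformly in $n\ge b$. All these bounds are uniform in $(\delta,\lambda)$. Let $b=b_n\to\infty$ and $\eta=\eta_n\to0$ slowly enough. Then $\tilde\delta_n-\delta^\circ=o_P(\eps)$, and by \eqref{eq:oracle} the MLE is recovered.

\smallskip
{\it Necessity in {\rm(b)}, and for restricted rounds.} Recovery implies $\tilde\delta_n-\delta=O_P(\eps)$ for every $\delta$. Under the stated conditions, Theorems~\ref{thm:half} and~\ref{thm:main} give a lower bound $r$ with $r/\eps\to\infty$. By dominated convergence, the integral in \eqref{eq:lower-def} would tend to zero, which is impossible.

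\smallskip
{\it Necessity in {\rm(a)} and {\rm(c)}.} Here the rate $\eps$ may be attainable, so we need another argument. Write $\mathcal Q(\xi,l)=\sup_x\PP(x\le\xi\le x+l)$. The Kolmogorov--Rogozin inequality \cite{R} states that, for independent $\xi_i$ and an absolute constant $C$,
\begin{equation}\label{eq:KR}
\mathcal Q\Bigl(\sum_i\xi_i,\,l\Bigr)\le C\Bigl[\sum_i\bigl(1-\mathcal Q(\xi_i,l)\bigr)\Bigr]^{-1/2}.
\end{equation}
Suppose that the MLE is recovered, but $k_n=O(\max(1,n\eps))$ along a subsequence. Fix $(\delta,\lambda)$, and put $\xi_i=(Y_i-\tilde\delta_n)/X_i$. By \eqref{eq:oracle},
\begin{equation}\label{eq:score}
\sum_{i=1}^n\xi_i-n\mu=S(\delta^\circ-\tilde\delta_n)=o_P(1/\eps).
\end{equation}

Let $t=T\eps$, with $T$ a large constant. The number of $i$ with $Y_i-\delta\in[t,2t]$ is binomial, with mean of order $ntJ(t)\asymp T^{\min(a,1)}\max(1,n\eps)$. So, for large $T$ and then large $n$ in the subsequence, the following event has probability at least $3/4$: we have $|\tilde\delta_n-\delta|\le t/2$, and at least $c\,ntJ(t)$ of these indices are never queried.

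Condition on everything the design observes, and suppose that this event holds. The queried $\xi_i$ are then constants. The other $X_i$ are independent with densities $q_{Y_i-\delta}$. Take an unqueried $i$ with $Y_i-\delta\in[t,2t]$. By \eqref{eq:densities}, each of the events $X_i\in[t^2/2,t^2]$ and $X_i\in[10t^2,20t^2]$ has conditional probability $\gtrsim t^{a-1}/J(t)$. On the first, $\xi_i\ge1/(2t)$. On the second, $\xi_i\le1/(4t)$. Therefore, conditionally,
$$
\sum_i\Bigl[1-\mathcal Q\Bigl(\xi_i,\frac1{5t}\Bigr)\Bigr]\gtrsim ntJ(t)\cdot\frac{t^{a-1}}{J(t)}=T^a .
$$
For large $T$, \eqref{eq:KR} shows that $|\sum_i\xi_i-n\mu|>1/(10T\eps)$ with conditional probability at least $1/2$. The unconditional probability is then at least $3/8$. This contradicts \eqref{eq:score}. \qed

\end{document}
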